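# Exact Mixing Limits for Multi-Robot Braids with Bounded Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing limit of Diaz-Mercado and Egerstedt is the greatest length at which a robot team can safely execute every braid string in a given space and time. We compute it for single-integrator agents with a common speed bound, a common safety separation and uniformly spaced braid points. For pairwise interactions, we give explicit formulas for every team size and every admissible separation, both for unconfined agents and for agents that perform each braid step in its own cell. For agents confined only to the whole rectangle, we give an exact variational formula when the separation is at most half the lane spacing. We then remove the restriction to pairwise interactions and let each step be a permutation, with no prescribed crossing signs. Here we obtain two-sided bounds for every admissible separation, and the exact limit under explicit clearance conditions.

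## I. Introduction

Robots that sweep a field, escort a convoy or relay data often have to trade places as they advance. Braids describe such patterns without fixing any paths. A planner that works with braids then needs to know which strings the team can physically carry out.

Diaz-Mercado and Egerstedt [1] formalized this question through the *mixing limit*. Suppose that $N$ agents with top speed $v_{\max}$ and safety separation $\delta$ cross a rectangle of length $\ell$ and height $h$ in time $T$. Put $d=h/(N-1)$ and $V=v_{\max}T$. For pairwise interactions, Theorem 2 of [1] bounds the mixing limit by

$$
\min\left\{\frac{\ell}{\delta}\sqrt{4-\frac{\delta^2}{d^2}},\ \ \frac{V-\ell-\delta}{d}-\frac12\right\}. \tag{1}
$$

This expression comes from one controller, which retimes fixed paths.

In this paper we optimize over all controllers. For example, suppose that $\delta\le d$ and $V\ge\ell$, that interactions are pairwise, and that each step stays between its own two columns of braid points. Then the mixing limit equals

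$$
\left\lfloor\min\left\{\frac{\ell}{\delta},\ \ \min_{0\le k\le1}\frac{V-k\ell}{P^{\rm cell}_d(k)}\right\}\right\rfloor,
$$

where $P^{\rm cell}_d$ is the explicit integral (4).

Section II reviews earlier work and fixes the geometry. Section III treats pairwise interactions and proves the main result, Theorem 1. Section IV treats general permutations, and Section V lists the cases that remain open.

## II. Braids and Optimal Coordination

The mixing framework was developed in [1]–[5], and our comparisons refer to the statements in [1]. Recently, Battocletti et al. [6] gave a distributed predictive controller for executing braids. We know of no earlier exact formula for the mixing limit.

Kirkpatrick and Liu [7] characterized the motions of two discs that minimize total length in the empty plane. They used support functions, following Icking et al. [8]. Kamm et al. [9] solved a two-robot problem with a squared-acceleration cost. Our objective is instead the completion time, for which the two-disc problem is raised in [10], [11]. For many sufficiently separated discs, Demaine et al. [10] approximate the optimal time within a constant factor. Exact algorithms are known for squares in the $L_1$ metric [12].

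Our lower bound uses supporting half-planes, in the spirit of [7], [8]. It also uses the classical fact that a taut string is shortest for every convex distance function [13]; Lemma 1 proves the version we need. The main additional ideas are to replace walls by budgets on backward travel, to keep optimal exchanges between their own lanes, and to route a whole team around its two outermost agents without delaying them.

### A. Braid Steps and Their Geometry

The *lanes* are the horizontal lines at heights $0,d,\dots,h$. For a string of length $M$, put $w=\ell/M$. The *braid points* of column $i$ are the points of the lanes with abscissa $iw$, for $i=0,\dots,M$.

Step $i$ of the string sends column $i-1$ to column $i$ by a permutation $\pi$ of the lanes. Its *reach* is $\max_j|\pi(j)-j|$. The steps of reach at most one are the products of disjoint adjacent transpositions. These are the pairwise steps allowed by Restriction 1 of [1].

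Throughout, $N\ge2$, $0<\delta\le d$ and $V\ge\ell>0$. If $\delta>d$ or $V<\ell$, nothing can be executed. We write $x=(x_1,x_2)$ for planar vectors, $\bar x=(x_1,-x_2)$, and $s^-=\max(-s,0)$.

## III. Executing Pairwise Braids

**Definition III.1 (Braid Controller [1]).** A braid controller for a string provides $N$ trajectories on $[0,T]$, each $v_{\max}$-Lipschitz, and times $0=t_0<\dots<t_M=T$. At time $t_i$, each agent must occupy the point of column $i$ that the string assigns to it. Distinct agents must always be at least $\delta$ apart. ⋄

The formal definitions in [1] impose no walls. The theorem there speaks of a rectangle, and the paths used there stay between consecutive columns. We treat all three conventions.

**Definition III.2 (Mixing Limit).** The limit $M_\rho^X$ is the largest $M$ such that every string of $M$ steps of reach at most $\rho$ has a braid controller obeying convention $X$. It is zero if no positive $M$ qualifies. The conventions on the agents' positions are:

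- $X={\rm pl}$: they may be anywhere in the plane;
- $X={\rm rect}$: they stay in $[0,\ell]\times[0,h]$;
- $X={\rm cell}$: during step $i$ they stay in $[(i-1)w,iw]\times[0,h]$. ⋄

Thus $M_\rho^{\rm cell}\le M_\rho^{\rm rect}\le M_\rho^{\rm pl}$. We rescale time so that the speed bound is $1$ and the available time is $V$. A motion that finishes early can be slowed down.

### A. A Lower Bound for One Exchange

**Definition III.3 (Exchange).** Let $D\ge\delta$, $w>0$ and $p,q\in[0,\infty]$. An exchange with gap $D$, advance $w$ and margins $p,q$ is a pair of 1-Lipschitz curves

$$A,B:[0,t^*]\to[-p,w+q]\times\mathbb R$$

with $|A-B|\ge\delta$, where $A$ goes from $(0,0)$ to $(w,D)$ and $B$ goes from $(0,D)$ to $(w,0)$. It is *in-lane* if both heights stay in $[0,D]$. ⋄

The relative position $z=A-B$ travels from $(0,-D)$ to $(0,D)$ outside the open disc of radius $\delta$. Reflecting in the line $x_2=D/2$ and swapping the agents' names gives the *mirror* exchange, in which $z_1$ has the opposite sign.

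Put $\alpha=\arcsin(\delta/D)$. We abbreviate $S=\sin\theta$ and $C=\cos\theta$, and set

$$e(\theta)=(S,C),\qquad n(\theta)=(C,-S).$$

Let $\Gamma$ be the taut string passing to the right of the disc. It consists of the segment from $(0,-D)$ to $\delta n(\alpha)$, the arc $\delta n(\theta)$ with $\theta$ decreasing from $\alpha$ to $-\alpha$, and the segment from there to $(0,D)$. Its unit tangent is $e(\theta)$, with $\theta=\pm\alpha$ on the segments. The arclength integral of a function $\psi(\theta)$ is

$$
\int_\Gamma\psi=D\cos\alpha\,\big(\psi(\alpha)+\psi(-\alpha)\big)+\delta\int_{-\alpha}^{\alpha}\psi\,d\theta .
$$

In particular, $\int_\Gamma C=2D$ and $\int_\Gamma|S|=2\delta$.

**Lemma 1.** *Let $F:\mathbb R^2\to\mathbb R$ be convex and positively homogeneous. Let $z:[0,t^*]\to\mathbb R^2$ be a Lipschitz curve from $(0,-D)$ to $(0,D)$. Suppose there are times $t(\theta)$, nonincreasing in $\theta\in[-\alpha,\alpha]$, with $\langle n(\theta),z(t(\theta))\rangle\ge\delta$. Then $\int_0^{t^*}F(\dot z)\,dt\ge\int_\Gamma F(e)$.*

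*Proof:* By uniform approximation on the unit circle, we may assume that $F$ is a maximum of finitely many linear forms. Choose $\alpha=\theta_0>\dots>\theta_{J+1}=-\alpha$ and forms $\phi_0,\dots,\phi_J$ among them with $F(e(\theta))=\langle\phi_i,e(\theta)\rangle$ on $[\theta_{i+1},\theta_i]$.

The function $\langle\phi_{i-1}-\phi_i,e(\theta)\rangle$ vanishes at $\theta_i$ and is nonnegative just above it. Hence $\phi_{i-1}-\phi_i=\omega_i n(\theta_i)$ with $\omega_i\ge0$. Put $s_0=0$, $s_{J+1}=t^*$, and $s_i=t(\theta_i)$ otherwise. Then

$$
\begin{aligned}
\int F(\dot z)\,dt&\ge\sum_{i=0}^J\langle\phi_i,z(s_{i+1})-z(s_i)\rangle\\
&=\langle\phi_0+\phi_J,(0,D)\rangle+\sum_{i=1}^J\omega_i\langle n(\theta_i),z(s_i)\rangle\\
&\ge\langle\phi_0+\phi_J,(0,D)\rangle+\delta\sum_{i=1}^J\omega_i .
\end{aligned}
$$

Both inequalities are equalities for $\Gamma$, so the last expression is $\int_\Gamma F(e)$. ∎

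For multipliers $\eta=(k,\kappa,\lambda,\mu)\in\mathbb R^2\times[0,\infty)^2$, define

$$
\begin{aligned}
L_\eta(a,b)&=\max(|a|,|b|)-k\,\frac{a_1+b_1}2-\kappa\,\frac{a_2+b_2}2+\lambda b_1^-+\mu a_1^-,\\
F_\eta(z)&=\inf_{a-b=z}L_\eta(a,b).
\end{aligned}
$$

The function $L_\eta$ is convex, positively homogeneous and Lipschitz. So $F_\eta$ is either identically $-\infty$, or finite, convex and positively homogeneous. With the convention $0\cdot\infty=0$, put

$$
\tau_D(w,p,q)=\sup_\eta\left\{kw-\lambda p-\mu q+\int_\Gamma F_\eta(e)\right\}. \tag{2}
$$

This is a concave maximization in four real variables.

**Lemma 2.** *Every exchange has duration at least $\tau_D(w,p,q)$.*

*Proof:* Write $z=|z|\,n(\vartheta)$ with $\vartheta$ continuous and $\vartheta(0)=\pi/2$. The final value of $\vartheta$ is at most $-\pi/2$ or at least $3\pi/2$. Mirroring replaces $\vartheta$ by $\pi-\vartheta$, so we may assume the former. The first times $t(\theta)$ at which $\vartheta=\theta$ then satisfy the hypothesis of Lemma 1.

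Keep the heights of $A$ and $B$, and replace their abscissas by

$$
\tilde A_1(t)=\min\Big\{\max_{s\le t}A_1(s),\ \max_{s\ge t}A_1(s)\Big\},\qquad
\tilde B_1(t)=\max\Big\{\min_{s\le t}B_1(s),\ \min_{s\ge t}B_1(s)\Big\}.
$$

These functions are Lipschitz and have the original end values. Each is locally constant where it differs from the original. Its derivative is therefore almost everywhere zero or the original derivative, so $\tilde A$ and $\tilde B$ have speed at most one.

The function $\tilde A_1$ rises to its maximum and then falls to $w$, so its total backward travel is at most $q$. The function $\tilde B_1$ falls from $0$ to its minimum and then rises, so its backward travel is at most $p$.

Finally, $\tilde A_1\ge A_1$, $\tilde B_1\le B_1$, and $n_1(\theta)\ge0$ on $[-\alpha,\alpha]$. Hence $\tilde z=\tilde A-\tilde B$ still satisfies the hypothesis of Lemma 1. Whenever $F_\eta$ is finite,

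$$
t^*-kw+\lambda p+\mu q\ \ge\int L_\eta(\dot{\tilde A},\dot{\tilde B})\,dt\ \ge\int F_\eta(\dot{\tilde z})\,dt\ \ge\int_\Gamma F_\eta(e).\qquad∎
$$

### B. Braid Controller: Taut-String Exchange

A *profile* is a pair of bounded measurable functions $a,b:[-\alpha,\alpha]\to\mathbb R^2$ with $a-b=e$. It defines a motion starting at $A=(0,0)$, $B=(0,D)$. As $z$ advances by arclength $ds$ along $\Gamma$, agent $A$ moves by $a\,ds$, agent $B$ moves by $b\,ds$, and the clock advances by $\max(|a|,|b|)\,ds$.

This motion is collision-free, obeys the speed bound and has $B_1\le A_1$. If $(x,y)=\frac12\int_\Gamma(a+b)$, it ends at $A=(x,D+y)$, $B=(x,y)$.

For $0\le k\le1$ and $0\le\theta\le\pi/2$, put $R=\sqrt{1-k^2C^2}$ and

$$
f^{\rm pl}(k,\theta)=R,\qquad
f^{\rm cell}(k,\theta)=
\begin{cases}
R,&\tan\theta\le k,\\
1/C-kS,&k\le\tan\theta\le1,\\
(2-k)S,&\theta\ge\pi/4 .
\end{cases} \tag{3}
$$

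For $X\in\{{\rm pl},{\rm cell}\}$, define

$$
P_D^X(k)=D\cos\alpha\;f^X(k,\alpha)+\delta\int_0^\alpha f^X(k,\theta)\,d\theta=\frac12\int_\Gamma f^X(k,|\theta|). \tag{4}
$$

This is continuous in $k$. It is at least $\delta$, because $f^X\ge S$.

**Lemma 3.** *Let either $X={\rm pl}$ and $p=q=\infty$, or $X={\rm cell}$, $p=q=0$ and $w\ge\delta$. Then*

$$\tau_D(w,p,q)=\max_{0\le k\le1}\big\{kw+P_D^X(k)\big\},$$

*and an in-lane exchange of this duration exists.*

*Proof:* Fix $k\in[0,1)$. For each $\theta\in[0,\alpha]$, we first minimize $L_\eta(a,b)$ subject to $a-b=e$.

*The plane.* Take $\eta=(k,0,0,0)$ and write $(a+b)/2=xe+yn$. By Cauchy–Schwarz and $R\ge kS$,

$$
\max(|a|,|b|)=\sqrt{(|x|+\tfrac12)^2+y^2}\ \ge\ R(|x|+\tfrac12)+kCy\ \ge\ \frac R2+k(xS+yC).
$$

Thus $L_\eta\ge R/2$, with equality at

$$
a=\frac{kCn+Re}{2R},\qquad b=\frac{kCn-Re}{2R}. \tag{5}
$$

Here $a_2\ge0\ge b_2$, again because $R\ge kS$. Moreover, $b_1=(kC^2-RS)/(2R)$ is nonnegative exactly when $k\ge\tan\theta$.

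*The cell.* Take $\eta=(k,0,1,1)$. If $b_1<0$, adding $(-b_1,0)$ to both $a$ and $b$ does not increase $L_\eta$. We may therefore require $b_1\ge0$, and then both penalty terms vanish.

If $k\ge\tan\theta$, the pair (5) is still optimal. Otherwise the minimizer (5) of the unpenalized function has $b_1<0$, so by convexity we may take $b_1=0$. Then $b=(0,-y)$, $a=(S,C-y)$, and

$$L_\eta=\max\Big\{\sqrt{S^2+(C-y)^2},\,|y|\Big\}-\frac{kS}2 .$$

If $S\ge C$, the choice $y=C$ gives the maximum its least possible value, $S$. If $S\le C$, both entries equal $1/(2C)$ at $y=1/(2C)\le C$, and moving $y$ in either direction increases one of them. So $F_\eta(e)=f^{\rm cell}/2$, and the minimizer has $a_1,b_1\ge0$ and $a_2\ge0\ge b_2$.

*The motion.* In both cases, extend the minimizers by $a(-\theta)=\overline{b(\theta)}$ and $b(-\theta)=\overline{a(\theta)}$. This symmetry preserves $L_\eta$, so $\int_\Gamma F_\eta(e)=P_D^X(k)$. It also gives $\int_\Gamma(a_2+b_2)=0$.

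The profile therefore swaps the two heights monotonically. In the cell case, neither agent moves backward. The advance is

$$
W(k)=\frac12\int_\Gamma\frac{kC^2}{R}\quad\text{(plane)},\qquad
W(k)=\frac12\int_\Gamma\max\Big\{\frac{kC^2}{R},|S|\Big\}\quad\text{(cell)},
$$

and the duration is $kW(k)+P_D^X(k)$.

The function $W$ is continuous, with $W(0)=0$ or $W(0)=\delta$, respectively. It tends to infinity as $k\to1$, because $\int_0^\alpha C^2/S\,d\theta$ diverges. Choose $k$ with $W(k)=w$. We obtain an in-lane exchange, so Lemma 2 gives $kw+P_D^X(k)\ge\tau_D(w,p,q)$.

Conversely, each number $k'w+P_D^X(k')$ with $0\le k'<1$ occurs in the supremum (2). The endpoint $k'=1$ follows by continuity. ∎

We call the exchange built from (5) the *plane exchange*. Its velocities, for either sign of $\theta$, are

$$\dot A=kCn+Re,\qquad \dot B=kCn-Re. \tag{6}$$

**Lemma 4.** *Let the plane exchange have duration $\tau$. It stays in $[0,w]\times[0,D]$ if $w/\tau\ge\tan\alpha$. It also does so if $\delta\le D/2$ and $w\ge\sqrt2\,\delta$.*

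*Proof:* It suffices to show $k\ge\tan\alpha$, since then neither agent moves backward. The midpoint has horizontal speed $kC^2\le k$, so $k\ge w/\tau$. This proves the first claim. If $\alpha\le\pi/6$ and $k<\tan\alpha$, then

$$
w=W(k)<\frac{\tan\alpha}{\sqrt{1-\tan^2\alpha}}\cdot\frac12\int_\Gamma C=\frac{\delta}{\sqrt{\cos2\alpha}}\le\sqrt2\,\delta ,
$$

which proves the second. ∎

### C. Exchanges Near the Walls

In the rectangle, a step generally has different margins on its two sides. The symmetry used above is lost, so we construct the optimal exchange by duality.

**Lemma 5.** *Let $\delta\le D/2$, and let $p,q$ be finite with $p+w+q\ge\delta$. Then there is an in-lane exchange of duration $\tau=\tau_D(w,p,q)$.*

*Proof:* By Lemma 2, it suffices to achieve a duration of at most $\tau$. If $w\ge\sqrt2\,\delta$, the plane exchange does so, by Lemma 4 and the inequality $\tau_D(w,\infty,\infty)\le\tau$. Assume now that $w<\sqrt2\,\delta$.

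*A preliminary bound.* Put $w_0=\min(w,\delta)$, $\chi=\max(w_0,\delta-p)/\delta$ and $\chi'=\chi-w_0/\delta$. Both $\chi$ and $\chi'$ lie in $[0,1]$. Use the profile with $a=(\chi S,C/2)$ for $\theta\ge0$, $a=(\chi'S,C/2)$ for $\theta<0$, and $b=a-e$.

Agent $A$ goes right to $\chi\delta\le w+q$, agent $B$ goes left to $-(1-\chi)\delta\ge-p$, and both finish at abscissa $w_0$. Then translate both to abscissa $w$. Since $|S|\le C/\sqrt3$, Lemma 2 gives

$$
\tau\le\int_\Gamma\sqrt{S^2+C^2/4}+(\sqrt2-1)\delta\le\Big(\sqrt{7/3}+\tfrac{\sqrt2-1}2\Big)D<1.74\,D. \tag{7}
$$

*Nearly optimal profiles.* Let $K$ be the set of $(t,x,y,p',q')\in\mathbb R^5$ for which some profile satisfies

$$
\int_\Gamma\max(|a|,|b|)\le t,\qquad \frac12\int_\Gamma(a+b)=(x,y),\qquad \int_\Gamma b_1^-\le p',\qquad \int_\Gamma a_1^-\le q'.
$$

This set is convex. We claim that $(\tau,w,0,p,q)$ lies in its closure. Otherwise, strict separation gives

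$$
\nu\tau-kw+\lambda p+\mu q<\inf_K\,(\nu t-kx-\kappa y+\lambda p'+\mu q').
$$

Here $\nu,\lambda,\mu\ge0$, since $t,p',q'$ can be increased within $K$. As $t\ge0$ on $K$, the inequality survives a small increase of $\nu$. We may thus normalize to $\nu=1$.

The right side is at most the infimum of $\int_\Gamma L_\eta(a,b)$ over profiles. That infimum equals $\int_\Gamma F_\eta(e)$. Indeed, a nearly minimizing $b$ at one angle remains so at nearby angles, and compactness yields a piecewise constant choice. The same argument applies when $F_\eta\equiv-\infty$. The separating inequality now contradicts (2), which proves the claim.

Take points of $K$ converging to $(\tau,w,0,p,q)$, and the corresponding motions. Each satisfies

$$-p'\le B_1\le A_1\le x+q'. \tag{8}$$

*Staying between the lanes.* While $z$ is on the arc, $|A_2-B_2|\le\delta\sin\alpha\le D/4$. Suppose that one height exceeds $D$ at such a time. The time elapsed is at least $A_2$, and the time remaining is at least $B_2-y$. The duration is therefore at least $7D/4-|y|$.

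If one height is negative instead, these two times are at least $D-B_2$ and $D+y-A_2$, and the same bound follows. Since $y\to0$, inequality (7) excludes both events for all but finitely many of our motions.

While $z$ is on either segment, both agents move in straight lines. Hence all heights lie in $[-|y|,D+|y|]$. Extend the motions by rest to a common time interval. By Arzelà–Ascoli, a subsequence converges uniformly. The limit preserves the speed bound, the separation and (8), so it is an in-lane exchange of duration at most $\tau$. ∎

### D. The Mixing Limit

For $X\in\{{\rm pl},{\rm cell}\}$, put

$$\Lambda^X(D)=\min_{0\le k\le1}\frac{V-k\ell}{P_D^X(k)} .$$

Lemma 3 shows that $M$ optimal exchanges with gap $D$ and advance $\ell/M$ fit in time $V$ exactly when $M\le\Lambda^X(D)$. In the cell case, this assumes $\ell/M\ge\delta$.

**Theorem 1.** *Let $N\ge2$, $0<\delta\le d$ and $V\ge\ell$. The mixing limits for pairwise interactions satisfy*

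$$
M_1^{\rm pl}=\big\lfloor\Lambda^{\rm pl}(d)\big\rfloor,\qquad
M_1^{\rm cell}=\Big\lfloor\min\Big\{\frac\ell\delta,\ \Lambda^{\rm cell}(d)\Big\}\Big\rfloor .
$$

*If $\ell<\delta$, then $M_1^{\rm rect}=0$. If $\ell\ge\delta$ and $\delta\le d/2$, then $M_1^{\rm rect}$ is the largest integer $M\ge0$ with*

$$
\sum_{i=1}^M\tau_d\Big(\frac\ell M,\ \frac{(i-1)\ell}M,\ \frac{(M-i)\ell}M\Big)\le V. \tag{9}
$$

*All three limits coincide if $V\delta\le\ell\sqrt{d^2-\delta^2}$. They also coincide if $\delta\le d/2$ and $M_1^{\rm pl}\le\ell/(\sqrt2\,\delta)$.*

*Proof:* For necessity, take the string $\sigma_1^M$, which swaps the two lowest lanes at every step. In step $i$, their agents perform an exchange with gap $d$ and advance $w=\ell/M$. The margins are $(\infty,\infty)$ in the plane, $(0,0)$ in the cell, and $((i-1)w,(M-i)w)$ in the rectangle. Summing Lemma 2 over the steps gives the time conditions.

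At some instant of each exchange, the two agents have equal heights, so their abscissas differ by at least $\delta$. This forces $w\ge\delta$ in the cell and $\ell\ge\delta$ in the rectangle.

For sufficiency, consider any pairwise step. Let every interacting pair perform the in-lane exchange of Lemma 3 or Lemma 5, all starting together. Let every other agent advance along its lane at constant speed. This respects the speed bound, because an exchange lasts at least $w$.

Agents that are not partners remain at least $d\ge\delta$ apart vertically. So every step can be executed safely in the time that $\sigma_1$ requires.

For the final assertions, we may assume $M=M_1^{\rm pl}\ge1$. The plane exchange then has $w/\tau\ge\ell/V$, and $\tan\alpha=\delta/\sqrt{d^2-\delta^2}$. Under either hypothesis, Lemma 4 keeps it in its cell. ∎

Each pair may independently use the mirror exchange, so Theorem 1 also holds when crossing signs are prescribed. Since $\sigma_1^M$ is a worst string, the values are the same if each step contains only one generator. The plane and cell controllers use equally spaced times $t_i$. If equal spacing is imposed in the rectangle, the sum in (9) becomes $M$ times its largest term.

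To compare with (1), note that $R$ is the length of the vector $(|S|,\sqrt{1-k^2}\,C)$. The triangle inequality and $|S|\le C\tan\alpha$ give

$$
\sqrt{(1-k^2)D^2+\delta^2}\ \le\ P_D^{\rm pl}(k)\ \le\ D\sqrt{\sec^2\alpha-k^2}. \tag{10}
$$

When $V\cos\alpha\ge\ell$, Cauchy–Schwarz and the choice $k=\ell/V$ then yield

$$
\frac{\sqrt{V^2\cos^2\alpha-\ell^2}}D\ \le\ \Lambda^{\rm pl}(D)\ \le\ \frac{\sqrt{V^2-\ell^2}}D. \tag{11}
$$

Take $d=1$, $\delta=0.1$, $\ell=100$ and $V=110$. Then (11) gives $\Lambda^{\rm pl}(d)>44.4$, and (10) at $k=0.92$ gives $\Lambda^{\rm pl}(d)<44.6$. All three mixing limits equal $44$, whereas (1) equals $9.4$. Thus (1) is not an upper bound once all controllers are admitted.

The geometric term also changes. As $V\to\infty$, the cell limit stabilizes at $\lfloor\ell/\delta\rfloor$, while the first term of (1) is at least $\sqrt3\,\ell/\delta$. In the rectangle, with $\delta\le\min(\ell,d/2)$, inequality (7) shows that the limit grows without bound.

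## IV. Executing General Permutations

We now drop Restriction 1 of [1], so an agent may cross many others in one step. As in Definition III.1, a step prescribes only its permutation. We describe each step in coordinates in which it starts at abscissa $0$.

### A. Braid Controller: Parallel Tracks

Consider a step of reach at most $\rho$. Put $D=\rho d$ and $w'=\max(w-7\delta,0)$, and let $(\beta,\gamma)$ be the unit vector along $(w',D)$. Divide the agents into classes $g=0,1,2,3$, according to the parity of their starting lane and whether they move up. The step has three phases.

1. In time $7\delta$, the agents of class $g$ move horizontally to abscissa $(2g+1)\delta$.
2. This phase lasts $\sqrt{w'^2+D^2}$. Each agent travels with velocity $(\beta,\pm\gamma)$ until it reaches its target lane. It then uses velocity $(\beta-1,0)$ for time $\delta$, and $(\beta,0)$ afterwards, as long as the phase lasts.
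3. In time $7\delta$, all agents move horizontally to abscissa $w$.

**Theorem 2.** *Let $0<\delta\le d$, $V\ge\ell$ and $1\le\rho\le N-1$. Put*

$$\Lambda_\rho'=\min_{0\le k\le1}\frac{V-k\ell}{P^{\rm pl}_{\rho d}(k)+14\delta}.$$

*Then*

$$
\lfloor\Lambda'_\rho\rfloor\le M_\rho^{\rm pl}\le\lfloor\Lambda^{\rm pl}(\rho d)\rfloor,\qquad
M_\rho^{\rm cell}\ge\Big\lfloor\min\Big\{\Lambda'_\rho,\frac{\ell}{7\delta}\Big\}\Big\rfloor .
$$

*Proof:* For the upper bound, apply Lemmas 2 and 3 to the string that repeats the transposition of lanes $1$ and $\rho+1$.

For the lower bounds, use the controller above. In phases 1 and 3, the agents occupy distinct lanes. In phase 2, use the frame moving with velocity $(\beta,0)$. There, class $g$ has abscissa in $[2g\delta,(2g+1)\delta]$, so different classes are separated.

Within a class, two travelling agents stay at least $2d$ apart, and two arrived agents occupy distinct lanes. For time $\delta$ after an agent arrives, each travelling classmate remains at vertical distance at least $2d-\delta\ge\delta$. After that, their horizontal distance is $\delta$.

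Phase 2 ends with all abscissas in $[w',w'+7\delta]$. This interval contains $w$, so phase 3 obeys the speed bound. If $w\ge7\delta$, the entire step stays in its cell. Its duration is at most

$$14\delta+\sqrt{w^2+D^2}\le14\delta+\tau_D(w,\infty,\infty).$$

By Lemma 3, $M$ such steps fit in time $V$ whenever $M\le\Lambda'_\rho$. ∎

### B. Braid Controller: Yielding to the Outer Pair

With enough clearance, the overhead $14\delta$ can be removed entirely for $\rho=N-1$, that is, for arbitrary permutations. Let $r=N-1\ge2$, and now put

$$\tau=\tau_h(w,\infty,\infty),\qquad\beta=\frac w\tau,\qquad\gamma=\frac h\tau,\qquad u=\frac\tau r=\frac d\gamma .$$

Then $\beta^2+\gamma^2\le1$.

Call an agent *outer* if it goes from lane $1$ to lane $N$, or from lane $N$ to lane $1$. Such an agent follows the curve $A$ or $B$, respectively, of the plane exchange with gap $h$. All other agents are *ordinary*, and they move by at most $r-1$ lanes.

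Write each abscissa as $\beta t+\xi$, and call $\xi$ the *offset*. Put $j=\lfloor(r-1)/2\rfloor$. Divide $[0,\tau]$ into a first pause, $j$ rounds, a middle pause, $r-1-j$ rounds, and a last pause. Each round lasts $u$, and each pause lasts $u/3$.

The *down*, *rest* and *up* tracks have offsets $2\delta,3\delta,4\delta$ before the middle pause, and $-4\delta,-3\delta,-2\delta$ after it. Ordinary agents move as follows, always changing offset at a constant rate.

- In the first pause, each moves horizontally to the track of its direction. An agent that keeps its lane uses the rest track.
- In a round, an agent not yet on its target lane moves one lane toward it with velocity $(\beta,\pm\gamma)$. An agent that begins the round on its target lane slides to the rest track during the first third of the round, if it is not already there. It then keeps its offset.
- In the middle pause, all heights are fixed and all offsets decrease by $6\delta$.
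- In the last pause, each moves horizontally to offset $0$.

**Theorem 3.** *Let $N\ge3$, $0<\delta\le d$, $V\ge\ell$ and $m=\lfloor\Lambda^{\rm pl}(h)\rfloor$. If $m\ge24V\delta/(dh)$, then $M_{N-1}^{\rm pl}=m$. If also $m\le\ell/(12\delta)$, then*

$$M_{N-1}^{\rm cell}=M_{N-1}^{\rm rect}=M_{N-1}^{\rm pl}=m .$$

*Proof:* Theorem 2 gives the upper bound. For the lower bound, use the controller above with $w=\ell/m$. It brings every agent to its braid point in time $\tau\le V/m$. The hypothesis gives

$$24\delta\le\gamma d. \tag{12}$$

With $\sin\alpha=\delta/h$, it follows that $\tau\sin\alpha=\delta/\gamma\le d/24$.

*Speeds.* Each change of offset lies in $[-6\delta,4\delta]$ and takes time $u/3$ at fixed height. By (12),

$$\frac{12\delta}u\le\frac{\gamma^2}2\le\frac{1-\beta^2}2\le1-\beta,\qquad\frac{18\delta}u\le1 .$$

So the horizontal velocity stays in $[-1,1]$. The remaining velocities of ordinary agents are $(\beta,\pm\gamma)$ and $(\beta,0)$, which are also admissible.

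*Location of the outer agents.* By (6), the horizontal speed of the midpoint of $A$ and $B$ lies in $[k\cos^2\alpha,k]$, and its mean is $\beta$. The midpoint's offset is therefore at most $\tau\sin^2\alpha\le\delta/2$ in absolute value. Since $|A_1-B_1|\le\delta$, both outer agents have $|\xi|\le\delta$.

The vertical speeds are $C(R\mp kS)$, each with mean $\gamma$. We have $1-|S|\le C\le1$ and $\sqrt{1-k^2}\le R\le\sqrt{1-k^2}+|S|$. Hence both speeds lie within $2\sin\alpha$ of $\sqrt{1-k^2}$, and

$$
|A_2-\gamma t|,\ \ |B_2-(h-\gamma t)|\ \le\ 4\tau\sin\alpha\ \le\ d/6. \tag{13}
$$

*An outer agent and another agent.* Two outer agents are separated by Lemma 3. During rounds, ordinary agents have $|\xi|\ge2\delta$, so they are separated horizontally from the outer agents. During pauses, ordinary agents are on lanes.

In the first pause, (13) keeps each outer agent within $d/2$ of its starting lane, which no ordinary agent occupies. In the last pause, the same holds for its target lane. In the middle pause, $\gamma t$ and $h-\gamma t$ are at least $d/3$ from every lane, so the outer agents are at least $d/6$ from every lane. All these clearances exceed $\delta$.

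*Two ordinary agents.* In the first and last pauses, they occupy distinct lanes. In the middle pause, their relative position is constant.

During a round, two agents on their target lanes are at least $d$ apart. Two agents travelling in the same direction have kept their initial height difference. Two agents travelling in opposite directions are $2\delta$ apart horizontally.

A travelling agent and an arrived agent are at least $\delta$ apart horizontally, unless the latter is sliding off the former's track. In that case, both travelled in the same direction in every earlier round. Their heights therefore differ by at least $d$ when the round begins, and by at least $2d/3\ge\delta$ throughout the slide.

*Confinement.* Suppose that $w\ge12\delta$. Lemma 4 keeps the outer agents in the cell. The middle pause begins before $\tau/2$ and ends no earlier than $\tau/3$. Before it, ordinary abscissas lie in $[0,w/2+4\delta]$. After it, they lie in $[w/3-4\delta,w]$. Both intervals lie in $[0,w]$, and the motion during the pause is linear. ∎

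The constants in Theorem 3 do not depend on $N$. By (11), its hypotheses hold for all sufficiently small $\delta$ whenever $V^2>\ell^2+h^2$. For example, $N=11$, $h=10$, $\delta=0.02$, $\ell=300$ and $V=505$ give a limit of exactly $40$ arbitrary permutations under all three conventions.

## V. Conclusion

For single-integrator agents with pairwise interactions, the estimate (1) can be replaced by exact values, and optimal controllers exist. Under the clearance conditions of Theorem 3, arbitrary permutations of the whole team take no longer than exchanges of its two outermost agents.

Two cases are not settled. In the rectangle with $d/2<\delta\le d$, we have in general only $M_1^{\rm cell}\le M_1^{\rm rect}\le M_1^{\rm pl}$. For intermediate reaches, and for arbitrary permutations with small clearance, we have only the bounds of Theorem 2. We have not optimized the constants in Section IV.
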